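# A Short Analysis of Phase-Banked Accelerated Sliding: Averaged Centers, One Martingale, and the Full Saddle Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex stochastic minimization in dimension $d$ under $m$ expectation constraints, with access to noisy function values only. The method PB–ACGD-S of Abronin, Gasnikov, and Dvinskikh reaches accuracy $\varepsilon$ with $\widetilde{\mathcal O}(d/\varepsilon^2)$ vector queries. It needs $\mathcal O(\varepsilon^{-1/2})$ rounds for smooth data and $\mathcal O(d^{1/4}/\varepsilon)$ rounds for Lipschitz data. We give a short, self-contained proof of their convergence theorem, for the same algorithm and under the same assumptions. An identity for the query centers reduces the outer loop to the descent lemma. Treating all samples of a run as one martingale lets a single second-moment inequality control both the mini-batches and the supremum over multipliers. The proof needs no Fenchel conjugates, no extension of the data to the whole space, and no auxiliary mirror-descent sequence. It bounds the full restricted saddle gap, which dominates the primal certificate of the original theorem.

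**Keywords:** zeroth-order oracle; functional constraints; accelerated methods; sliding; Nemirovski's inequality.

## 1 Introduction

This note concerns the problem

$$\min_{x\in X} f_0(x)\quad\text{subject to}\quad f_i(x)\le0,\quad i=1,\dots,m,\qquad f_i(x):=\mathbb E F_i(x,\xi), \tag{1}$$

where $X\subset\mathbb R^d$ is compact and convex. A *vector call* returns $(F_0,\dots,F_m)(x,\xi)$, and two calls may share a sample $\xi$. A method is judged by its total number of calls $Q_{\rm vec}$ and by its number of sequential rounds $N_{\rm seq}$.

Without functional constraints, two-point feedback gives the rate $\mathcal O(d/\varepsilon^2)$ [Shamir, 2017], and acceleration after smoothing lowers the number of rounds [Gasnikov et al., 2022]. Constraint extrapolation [Boob et al., 2023] has a zeroth-order version [Nguyen, Balasubramanian, 2023]. For deterministic smooth constraints, the accelerated rate is attained by ACGD-S [Zhang, Lan, 2026]. The method PB–ACGD-S feeds that recurrence with mini-batches drawn in parallel. Its guarantee, Theorem 3 of [Abronin et al., 2026a], is the result we reprove.

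Two earlier analyses are closest to ours. The original proof imports the outer telescoping of Zhang and Lan, which rests on a trilinear reformulation through Fenchel conjugates. It adds a symmetrization lemma for batches, a filtration by half-steps, an auxiliary mirror-descent sequence as in [Juditsky et al., 2011], and a case analysis of the weights. A second paper by the same authors proves a version with explicit constants and a sharper dual noise term [Abronin et al., 2026b, Theorem 6.5]. As its Sections 1.4–1.5 and Remark 2.7 explain, it combines a sliding inequality, an energy inequality, a mini-batch lemma, and a separate lemma on martingale suprema. Its sliding inequality requires smoothness on all of $\mathbb R^d$, which is either assumed or obtained by extending the data.

Our proof rests on two observations.

1. The query center differs from the running average of the iterates by a multiple of the last step. The outer loop therefore costs one application of the descent lemma.
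2. The comparison point enters the noise only through the sum of all errors. This sum and a single mini-batch are both sums of martingale differences, so one inequality bounds both.

What remains is to add up the optimality conditions of the prox steps.

The individual tools are known. The outer estimate is the averaged form of Nesterov's argument [Tseng, 2008], used for sliding in [Lan, 2016] and for linearized constraints in [Doikov, Nesterov, 2021]. Zhang and Lan themselves note the link between their method and Nesterov's. The inner summation by parts comes from [Chambolle, Pock, 2011], and absorbing noise into the step lengths is as in [Lan, 2012]; both devices also underlie the earlier analyses. The martingale inequality is Nemirovski's [Juditsky, Nemirovski, 2008, Dümbgen et al., 2010]. A direct martingale bound for the supremum in a gap function appears in [Bach, Levy, 2019]. Our contribution is to show that these tools suffice.

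## 2 Problem, smoothing, and oracle model

### 2.1 Basic assumptions

Write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $D_X$ for the diameter of $X$. Put $\mathcal S:=X+2D_XB$ and $\kappa_m:=1+\log(2m)$, and fix radii $0<\gamma\le\bar\gamma$.

**Assumption 1** (Convex Lipschitz samples)**.** On an open convex neighborhood of $\mathcal S+\bar\gamma B$, each $F_i(\cdot,\xi)$ has finite expectation and is almost surely convex and $M_i$-Lipschitz.

In the *smooth regime*, the gradient of $F_i(\cdot,\xi)$ is also $L_i$-Lipschitz there. A subscript $g$ denotes the maximum over the constraints, as in $M_g:=\max_{i\ge1}M_i$.

**Assumption 2** (Slater margin)**.** Some $x^{\rm s}\in X$ and $\rho>0$ satisfy $f_i(x^{\rm s})\le-\rho$ for all $i\ge1$.

### 2.2 Shifted smoothing, gap, and certificate

Let $v$ be uniform on $B$ and put $f_{i,\gamma}(x):=\mathbb Ef_i(x+\gamma v)$. Take $b_i(\gamma):=\gamma M_i$, or $b_i(\gamma):=L_i\gamma^2/2$ in the smooth regime. Let $h$ have the components $h_i:=f_{i,\gamma}-b_i(\gamma)$, $i\ge1$, and let $J$ be its Jacobian. Define

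$$R:=1+\frac{M_0D_X}{\rho},\qquad M_R:=M_0+RM_g,\qquad Y:=\{y\in\mathbb R^m_+:\|y\|_1\le R\},$$

$$\Phi(x,y):=f_{0,\gamma}(x)+\langle y,h(x)\rangle .$$

Jensen's inequality, together with the Lipschitz bound or the descent lemma, gives

$$f_i\le f_{i,\gamma}\le f_i+b_i(\gamma). \tag{2}$$

In particular $h_i(x^{\rm s})\le-\rho$, so $f_{0,\gamma}$ attains a minimum $f^\star_\gamma$ on $\{x\in X:h(x)\le0\}$, say at $x_\gamma^\star$. The two error measures are

$$\mathcal C(\hat x):=\max_{y\in Y}\Phi(\hat x,y)-f_\gamma^\star,\qquad \operatorname{Gap}(\hat x,\hat y):=\max_{x\in X,\,y\in Y}\{\Phi(\hat x,y)-\Phi(x,\hat y)\}.$$

For $\hat y\in Y$ we have $\Phi(x^\star_\gamma,\hat y)\le f^\star_\gamma$, and hence $\mathcal C(\hat x)\le\operatorname{Gap}(\hat x,\hat y)$.

### 2.3 Estimators and their moments

With $u$ uniform on the unit sphere, set

$$\widehat\nabla f_i(x):=\frac d{2\gamma}\big(F_i(x+\gamma u,\xi)-F_i(x-\gamma u,\xi)\big)u,\qquad \widehat h_i(x):=F_i(x+\gamma v,\xi)-b_i(\gamma).$$

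Let $\widehat J$ have the rows $\widehat\nabla f_i^\top$, $i\ge1$. Two calls give $(\widehat\nabla f_0,\widehat J)$, and one call gives the unbiased estimate $\widehat h$.

**Assumption 3** (Constraint-value noise)**.** For every $x\in\mathcal S$, $\mathbb E\|\widehat h(x)-h(x)\|_\infty^2\le\sigma_h^2$.

Assumptions 1–3 are the hypotheses of [Abronin et al., 2026a, Theorem 3]. Let $L_{i,\gamma}$ be the Lipschitz constant of $\nabla f_{i,\gamma}$ on $\mathcal S$. The following two lemmas are standard, and both are proved in Appendix A.

**Lemma 1** (Two-point moments)**.** *For $x\in\mathcal S$ and $w\in\mathbb R^d$,*

$$\mathbb E\widehat\nabla f_i(x)=\nabla f_{i,\gamma}(x),\qquad \mathbb E|\widehat\nabla f_i(x)|^2\le2dM_i^2,\qquad \mathbb E\|\widehat J(x)w\|_\infty^2\le dM_g^2|w|^2 .$$

*Moreover, $L_{i,\gamma}\le\sqrt d\,M_i/\gamma$, and $L_{i,\gamma}\le L_i$ in the smooth regime.*

**Lemma 2** (Nemirovski's inequality)**.** *Square-integrable martingale differences $\zeta_1,\dots,\zeta_n\in\mathbb R^m$ satisfy*

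$$\mathbb E\Big\|\sum_j\zeta_j\Big\|_\infty^2\le6\kappa_m\sum_j\mathbb E\|\zeta_j\|_\infty^2 .$$

## 3 Acceleration via averaged centers and one martingale

### 3.1 Geometry and schedule

Fix $z_0=(x_0,y_0)\in X\times Y$, a sliding scale $r>0$, and a Bregman divergence on $Y$ with $V_Y(y,y')\ge\frac12\|y-y'\|_1^2$. For $z=(x,y)$ put

$$\|z\|^2:=|x|^2+r^{-2}\|y\|_1^2,\qquad V(z,z'):=\tfrac12|x-x'|^2+r^{-2}V_Y(y,y')\ge\tfrac12\|z-z'\|^2 .$$

The dual norm is given by $\|(s,s')\|_*^2=|s|^2+r^2\|s'\|_\infty^2$. The method receives integers $N,b\ge1$ and finite bounds $L,\mathcal D>0$ and $\bar M,\Sigma\ge0$ such that

$$
\begin{gathered}
L\ge L_{0,\gamma}+RL_{g,\gamma},\qquad \bar M\ge\max_{i\ge1}\sup_{\mathcal S}|\nabla h_i|,\qquad \mathcal D^2\ge\sup_{z\in X\times Y}\{V(z_0,z)+|x-x_0|^2\},\\
\Sigma^2\ge18\,dM_R^2+\kappa_mr^2\big(192\,dD_X^2M_g^2+12\,\sigma_h^2\big).
\end{gathered}\tag{3}
$$

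These are conditions (48), (51), (50), and (59) of [Abronin et al., 2026a], with the unspecified constants of (59) made explicit.

Put $\alpha:=\bar Mr/L$ and $W_t:=t(t+1)/2$. Phase $t$ consists of $S_t:=\max\{1,\lceil\alpha t\rceil\}$ inner steps, called *slots*. We number the slots consecutively by $k=1,\dots,K$, where $K:=\sum_{t\le N}S_t$, and let $I_t$ be the set of slots of phase $t$. Set

$$a_0:=0,\qquad a_k:=\frac t{S_t}\quad(k\in I_t),\qquad T:=\sum_{k=1}^Ka_k^2,\qquad \lambda:=\frac\Sigma{\mathcal D}\sqrt{\frac Tb}.$$

### 3.2 Algorithm

A slot $k\in I_t$ owns two batches $\mathsf A_k$ and $\mathsf B_k$ at the center $\underline x_t$. The first slot of a phase $t\ge2$ also owns a reserve batch $\mathsf A_k^-$ at $\underline x_{t-1}$. For all other slots, $\mathsf A_k^-$ means $\mathsf A_k$. Each batch has $b$ realizations, and distinct realizations use independent seeds (directions and samples). A superscript denotes a batch average.

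**Algorithm 1** (PB–ACGD-S with one slot index)**.** Start from $x_{-1}=\underline x_0=p_0=x_0$ and $\mu_{-1}=\mu_0=y_0$. For $t=1,\dots,N$:

1. Define the center by
$$W_t\underline x_t=W_{t-1}\underline x_{t-1}+t\big(x_{t-1}+\theta_t(x_{t-1}-x_{t-2})\big), \tag{4}$$
and query all batches of the phase in one round.
2. For $k\in I_t$ in increasing order, compute
$$
\begin{aligned}
\widehat g_k&=\widehat\nabla f_0^{\mathsf A_k}+(\widehat J^{\mathsf A_k})^\top\mu_{k-1}+\frac{a_{k-1}}{a_k}(\widehat J^{\mathsf A_k^-})^\top(\mu_{k-1}-\mu_{k-2}),\\
p_k&=\operatorname*{arg\,min}_{x\in X}\Big\{a_k\langle\widehat g_k,x\rangle+\frac L{S_t}|x-x_{t-1}|^2+\frac{L+\lambda}2|x-p_{k-1}|^2\Big\},\\
\widehat q_k&=\widehat h^{\mathsf B_k}+\widehat J^{\mathsf B_k}(p_k-\underline x_t),\\
\mu_k&=\operatorname*{arg\,min}_{y\in Y}\Big\{-a_k\langle\widehat q_k,y\rangle+\frac{L+\lambda}{r^2}V_Y(\mu_{k-1},y)\Big\}.
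\end{aligned}
$$
3. With $z_k:=(p_k,\mu_k)$, set $(x_t,y_t):=S_t^{-1}\sum_{k\in I_t}z_k$.

Return $(\bar x_N,\bar y_N):=W_N^{-1}\sum_{t\le N}t\,(x_t,y_t)$.

This is Algorithm 2 of [Abronin et al., 2026a] with both prox objectives multiplied by $a_k$. Its coefficients are $\eta_t=2L/t$, $\rho_{t,s}=a_{k-1}/a_k$, and $\beta_{t,s}=r^2\gamma_{t,s}=(L+\lambda)/a_k$.

*Remark 1* (The extrapolation coefficient). The value of $\theta_1$ is irrelevant. For $t\ge2$, the original paper prints $\theta_t=t/(t-1)$, whereas condition (2.13) of [Zhang, Lan, 2026] prescribes the reciprocal $(t-1)/t$. This appears to be a misprint. The main proof treats $(t-1)/t$, and Appendix A.4 adds the one estimate needed for the printed value. The theorem therefore holds under either reading.

### 3.3 Convergence bound

**Theorem 1.** *Let Assumptions 1–3 and the bounds (3) hold. Then Algorithm 1 satisfies*

$$\mathbb E\,\mathcal C(\bar x_N)\le\mathbb E\operatorname{Gap}(\bar x_N,\bar y_N)\le C_0\frac{L\mathcal D^2}{N(N+1)}+\frac{6\,\Sigma\mathcal D}{\sqrt{bK}}, \tag{5}$$

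*with $C_0=2$ for $\theta_t=(t-1)/t$ and $C_0=130$ for $\theta_t=t/(t-1)$. Its costs obey*

$$K\le N+\frac{\bar Mr}{2L}N(N+1),\qquad Q_{\rm vec}\le7bK,\qquad N_{\rm seq}\le N. \tag{6}$$

Replacing $18,192,12$ in (3) by other positive constants changes only the factor $6$ in (5).

### 3.4 Target parameter choice

**Corollary 1** (Smooth and nonsmooth rates)**.** *Given $\varepsilon>0$, take the largest $\gamma\le\bar\gamma$ for which all $b_i(\gamma)\le\varepsilon/3$. Put $H:=L_0+RL_g$ in the smooth regime and $H:=\sqrt d\,M_R/\gamma$ otherwise. Choose*

$$L=\max\Big\{H,\frac\varepsilon{\mathcal D^2}\Big\},\qquad N=\Big\lceil\sqrt{3C_0L\mathcal D^2/\varepsilon}\Big\rceil,\qquad b=\max\Big\{1,\Big\lceil\frac{324\,\Sigma^2\mathcal D^2}{K\varepsilon^2}\Big\rceil\Big\}.$$

*If $f_0^\star$ is the optimal value of (1), then $\mathbb Ef_0(\bar x_N)-f_0^\star\le\varepsilon$ and $\mathbb E\max_{i\ge1}[f_i(\bar x_N)]_+\le\varepsilon$. Moreover,*

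$$N_{\rm seq}\le N=\mathcal O\Big(1+\sqrt{\frac{H\mathcal D^2}\varepsilon}\Big),\qquad Q_{\rm vec}=\mathcal O\Big(N+\frac{\bar Mr\mathcal D^2}\varepsilon+\frac{\Sigma^2\mathcal D^2}{\varepsilon^2}\Big).$$

For fixed problem scales and the least admissible $\Sigma$, the work is $\widetilde{\mathcal O}(d/\varepsilon^2)$. The depth is $\mathcal O(\varepsilon^{-1/2})$ for smooth data, and $\mathcal O(d^{1/4}/\varepsilon)$ for Lipschitz data when $\bar\gamma$ does not limit the radius. This recovers Corollaries 3 and 4 of [Abronin et al., 2026a].

## 4 Conclusion

The guarantee of PB–ACGD-S follows from the descent lemma, the optimality conditions of its prox steps, and one martingale inequality. The argument uses regularity only near $X$ and controls the saddle gap as well as the certificate. The orders of depth and work are those of the original theorem. We do not revisit the sharper Jacobian moment bound, the restarts, or the lower bounds of [Abronin et al., 2026b].

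## A Proofs and technical details

### A.1 Proof of Lemma 1

*Proof.* The divergence theorem gives $\nabla f_{i,\gamma}(x)=\frac d\gamma\mathbb E[f_i(x+\gamma u)u]$ [Flaxman et al., 2005]. Unbiasedness follows from the symmetry of $u$. Since $\mathbb E\langle u,w\rangle^2=|w|^2/d$, the same formula gives $L_{i,\gamma}\le\sqrt dM_i/\gamma$. Averaging preserves an existing Lipschitz bound on the gradient.

For fixed $\xi$, write $\widehat\nabla f_i=d\,\varphi_i(u)u$. The function $\varphi_i$ is odd, $M_i$-Lipschitz, and bounded by $M_i$. Boundedness gives $\|\widehat Jw\|_\infty\le dM_g|\langle u,w\rangle|$, which proves the third estimate. It also proves the second when $d=1$. For $d\ge2$, the Poincaré inequality on the sphere, $\operatorname{Var}\varphi\le\operatorname{Lip}(\varphi)^2/(d-1)$ [Bakry et al., 2014], gives $d^2\,\mathbb E\varphi_i^2\le2dM_i^2$. □

### A.2 Proof of Lemma 2

*Proof.* Let $s=2\kappa_m>2$ and $\phi=\|\cdot\|_s^2$, a $C^1$ function. For $y\ne0$, differentiation and Hölder's inequality give

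$$\nabla^2\phi(y)[w,w]\le2(s-1)\|y\|_s^{2-s}\sum_i|y_i|^{s-2}w_i^2\le2(s-1)\phi(w).$$

Hence $\phi(y+w)\le\phi(y)+\langle\nabla\phi(y),w\rangle+(s-1)\phi(w)$. Along a martingale the linear terms have mean zero, so $\mathbb E\phi(\sum_j\zeta_j)\le(s-1)\sum_j\mathbb E\phi(\zeta_j)$. Finally, $\|w\|_\infty^2\le\phi(w)\le m^{2/s}\|w\|^2_\infty\le3\|w\|_\infty^2$. □

### A.3 Proof of Theorem 1 for $\theta_t=(t-1)/t$

*Proof.* **Step 1: the outer loop.** Write $\Delta_t:=x_t-x_{t-1}$ and $\bar x_t:=W_t^{-1}\sum_{j\le t}jx_j$, with $\bar x_0:=x_0$. Induction on (4) gives

$$W_t\underline x_t=W_{t-1}\bar x_{t-1}+tx_{t-1}.$$

Thus $\underline x_t\in X$ and $W_t(\bar x_t-\underline x_t)=t\Delta_t$.

The linearization $\ell_t(x,y):=\Phi(\underline x_t,y)+\langle\nabla_x\Phi(\underline x_t,y),x-\underline x_t\rangle$ is affine in each argument. Fix $z=(x,y)\in X\times Y$ and put $\psi_t:=\Phi(\cdot,y)-\ell_t(\cdot,y)$. Convexity and the descent lemma give $0\le\psi_t\le\frac L2|\cdot-\underline x_t|^2$ on $\mathcal S$. Therefore

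$$
\begin{aligned}
E_t&:=W_t\Phi(\bar x_t,y)-W_{t-1}\Phi(\bar x_{t-1},y)-t\,\ell_t(x_t,y)\\
&=W_t\psi_t(\bar x_t)-W_{t-1}\psi_t(\bar x_{t-1})\le\frac{Lt^2}{2W_t}|\Delta_t|^2\le L|\Delta_t|^2 .
\end{aligned}\tag{7}
$$

Convexity also gives $\sum_tt\,\ell_t(x,y_t)\le W_N\Phi(x,\bar y_N)$. Summing (7) and expanding the phase averages, we obtain

$$W_N[\Phi(\bar x_N,y)-\Phi(x,\bar y_N)]\le\sum_t\sum_{k\in I_t}a_k[\ell_t(p_k,y)-\ell_t(x,\mu_k)]+L\sum_t|\Delta_t|^2 . \tag{8}$$

**Step 2: the inner loop.** Let $g_k,q_k$ be $\widehat g_k,\widehat q_k$ with every batch average replaced by the quantity it estimates. Put $c_0:=0$ and, for $k\in I_t$,

$$e_k:=a_k(\widehat g_k-g_k,\ q_k-\widehat q_k),\qquad c_k:=a_kJ(\underline x_t)^\top(\mu_k-\mu_{k-1}).$$

The slope of $\ell_t(p_k,\cdot)$ is $q_k$, and the slope of $a_k\ell_t(\cdot,\mu_k)$ is $a_kg_k+c_k-c_{k-1}$. So the $k$th summand in (8) equals

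$$a_k\langle(\widehat g_k,-\widehat q_k),z_k-z\rangle+\langle c_k-c_{k-1},p_k-x\rangle+\langle e_k,z-z_k\rangle .$$

We sum these three terms separately, writing $P:=\frac12\sum_k\|z_k-z_{k-1}\|^2$.

The first-order optimality conditions for $p_k$ and $\mu_k$, in three-point form [Chen, Teboulle, 1993], bound the first term by

$$(L+\lambda)\big[V(z_{k-1},z)-V(z_k,z)-V(z_{k-1},z_k)\big]+\frac L{S_t}\big[|x_{t-1}-x|^2-|p_k-x|^2-|p_k-x_{t-1}|^2\big].$$

By Jensen's inequality, the second part sums over $I_t$ to at most $L[|x_{t-1}-x|^2-|x_t-x|^2-|\Delta_t|^2]$. Telescoping and (3) give

$$\sum_ka_k\langle(\widehat g_k,-\widehat q_k),z_k-z\rangle\le(L+\lambda)\big[\mathcal D^2-P-V(z_K,z)\big]-L\sum_t|\Delta_t|^2 . \tag{9}$$

Since $\alpha a_k\le1$, we have $|c_k|\le(L/r)\|\mu_k-\mu_{k-1}\|_1$. Put $p_{K+1}:=x$. Summation by parts and Young's inequality give

$$\sum_k\langle c_k-c_{k-1},p_k-x\rangle=\sum_k\langle c_k,p_k-p_{k+1}\rangle\le L\big[P+V(z_K,z)\big]. \tag{10}$$

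For the third term, assume for now that $\Sigma>0$, so that $\lambda>0$. Split $z-z_k=(z_{k-1}-z_k)+(z-z_0)+(z_0-z_{k-1})$. Young's inequality and $\|z-z_0\|\le\sqrt2\,\mathcal D$ give

$$\sum_k\langle e_k,z-z_k\rangle\le\lambda P+Z,\qquad Z:=\frac1{2\lambda}\sum_k\|e_k\|_*^2+\sqrt2\,\mathcal D\Big\|\sum_ke_k\Big\|_*+\sum_k\langle e_k,z_0-z_{k-1}\rangle . \tag{11}$$

Insert (9)–(11) into (8). The terms in $P$ and $\Delta_t$ cancel. As $Z$ does not depend on $z$, on every sample path

$$W_N\operatorname{Gap}(\bar x_N,\bar y_N)\le(L+\lambda)\mathcal D^2+Z. \tag{12}$$

**Step 3: the noise.** Order the seeds slot by slot, with $\mathsf A_k$ before $\mathsf B_k$. Treat the $j$th seeds of $\mathsf A_k$ and $\mathsf A_k^-$ as one seed. The centers used in slot $k$, and the points $z_{k-1}$ and $\mu_{k-2}$, depend only on seeds before $\mathsf A_k$. The point $p_k$ depends only on seeds before $\mathsf B_k$. Hence each block of $e_k$ is a sum of $b$ martingale differences for this one ordering. In particular, the last sum in $Z$ has mean zero.

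We have $\|\mu_{k-1}\|_1\le R$, $\|\mu_{k-1}-\mu_{k-2}\|_1\le2R$, and $|p_k-\underline x_t|\le2D_X$. Centering does not increase a Euclidean second moment, and it at most doubles a root mean square in $\ell_\infty$. By Lemma 1, Assumption 3, and Minkowski's inequality, one primal difference and one dual difference have root mean squares at most

$$\frac{a_k+2a_{k-1}}b\sqrt{2d}\,M_R\quad\text{in }\ell_2,\qquad\frac{a_k}b\big(\sigma_h+4\sqrt d\,M_gD_X\big)\quad\text{in }\ell_\infty .$$

Use orthogonality in the primal block and Lemma 2 in the dual block. For every deterministic set $I$ of slots,

$$\mathbb E\Big\|\sum_{k\in I}e_k\Big\|_*^2\le\frac1b\sum_{k\in I}\Big[2dM_R^2(a_k+2a_{k-1})^2+6\kappa_mr^2a_k^2\big(\sigma_h+4\sqrt dM_gD_X\big)^2\Big].$$

Apply this to single slots and to the set of all slots. Since $\sum_k(a_k+2a_{k-1})^2\le9T$, condition (3) shows that both $\sum_k\mathbb E\|e_k\|_*^2$ and $\mathbb E\|\sum_ke_k\|_*^2$ are at most $\Sigma^2T/b=\lambda^2\mathcal D^2$. Thus $\mathbb EZ\le(\frac12+\sqrt2)\lambda\mathcal D^2$, and (12) yields

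$$W_N\,\mathbb E\operatorname{Gap}(\bar x_N,\bar y_N)\le L\mathcal D^2+3\Sigma\mathcal D\sqrt{T/b}. \tag{13}$$

If $\Sigma=0$, the same moment bound forces every $e_k$ to vanish almost surely. Then (11)–(13) hold with $Z=0$.

**Step 4: weights and costs.** From $S_t\le1+\alpha t$ we get $K\le N+\alpha W_N$. Since $a_k\le N$ and $\alpha a_k\le1$, it follows that $a_kK\le N^2+W_N\le3W_N$. Multiplying by $a_k$ and summing gives $TK\le3W_N^2$, which turns (13) into (5). A slot uses at most $2b+2b+3b$ calls, and a phase uses one round. This proves (6). □

### A.4 The printed coefficient $\theta_t=t/(t-1)$

*Proof.* The preceding argument used the value of $\theta_t$ only to locate the centers and to bound $E_t$. It suffices to show that

$$\operatorname{dist}(\underline x_t,X)\le D_X,\qquad\sum_{t\le N}E_t\le L\sum_{t\le N}|\Delta_t|^2+24LD_X^2 . \tag{14}$$

Indeed, (3) implies $D_X^2\le\frac83\mathcal D^2$, so $L\mathcal D^2$ in (13) becomes $65L\mathcal D^2$.

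Now $t\theta_t-(t-1)=2+1/(t-1)$, and induction on (4) gives

$$W_t\underline x_t=W_{t-1}\bar x_{t-1}+tx_{t-1}+\delta_t,\qquad\delta_t:=2(x_{t-1}-x_0)+s_t,\qquad s_t:=\sum_{1\le j<t}\frac{\Delta_j}j .$$

By summation by parts, $x_0+s_t$ is a convex combination of the $x_j$. Hence $|s_t|\le D_X$ and $|\delta_t|\le3D_X$. Since $\delta_1=0$ and $W_t\ge3$ for $t\ge2$, the first claim in (14) follows. As in (7), and by Cauchy–Schwarz,

$$E_t\le\frac L{2W_t}|t\Delta_t-\delta_t|^2\le L|\Delta_t|^2+\frac Lt|\delta_t|^2 .$$

The phases $t\le7$ therefore contribute an excess of at most $9LD_X^2\sum_{t=2}^7t^{-1}\le14.4\,LD_X^2$.

For $t\ge8$, put $\tau:=2/t$ and $w:=\bar x_t-(1-\tau)\underline x_t-\tau\bar x_{t-1}$. Substitution gives

$$W_tw=t\Delta_t+\chi_t,\qquad\chi_t:=2(x_0-\bar x_{t-1})-s_t+\frac{2\delta_t}t .$$

Estimating the three terms of $\chi_t$ separately, we get $|\chi_t|\le4D_X$ and $|\chi_{t+1}-\chi_t|\le(4+1+12)D_X/t$. In particular $|w|\le D_X/3$, so all points used below lie in $\mathcal S$. With $G:=\nabla\psi_t(\bar x_{t-1})$, convexity and the descent lemma give

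$$
\begin{aligned}
\psi_t(\bar x_t)&\le(1-\tau)\psi_t(\underline x_t+w)+\tau\psi_t(\bar x_{t-1}+w)\le\tau\psi_t(\bar x_{t-1})+\tau\langle G,w\rangle+\tfrac L2|w|^2,\\
0&\le\tfrac12\psi_t(\bar x_{t-1}-2\tau w)\le\tfrac12\psi_t(\bar x_{t-1})-\tau\langle G,w\rangle+L\tau^2|w|^2 .
\end{aligned}
$$

Add the two lines. For $t\ge8$ we have $\frac12+\tau\le W_{t-1}/W_t$ and $1+2\tau^2\le(t+1)/t$, so

$$E_t\le L|\Delta_t+\chi_t/t|^2 .$$

It remains to expand the square. First, $\sum_{t\ge8}|\chi_t/t|^2\le\frac{16}7D_X^2$. Second, the vectors $\chi_t/t$ have norm at most $D_X/2$ and total variation at most $\sum_{t\ge8}21D_X/t^2\le3D_X$. The partial sums of the $\Delta_t$ have norm at most $D_X$, so summation by parts gives $2\sum_{t=8}^N\langle\Delta_t,\chi_t/t\rangle\le7D_X^2$. Since $14.4+\frac{16}7+7<24$, (14) follows. □

### A.5 Proof of Corollary 1

*Proof.* Slater's condition gives $y^\star\ge0$ with $\Phi(\cdot,y^\star)\ge f_\gamma^\star$ on $X$. Evaluating at $x^{\rm s}$ shows that $\|y^\star\|_1\le M_0D_X/\rho=R-1$. In the definition of $\mathcal C(x)$, take $y=0$, then $y=y^\star$, and then $y^\star$ plus the $i$th coordinate vector. This gives $f_{0,\gamma}(x)-f_\gamma^\star\le\mathcal C(x)$ and $[h_i(x)]_+\le\mathcal C(x)$.

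By (2), a solution of (1) satisfies $h\le0$, so $f^\star_\gamma\le f_0^\star+b_0(\gamma)$. Using (2) again,

$$f_0(x)-f_0^\star\le\mathcal C(x)+\varepsilon/3,\qquad\max_{i\ge1}[f_i(x)]_+\le\mathcal C(x)+\varepsilon/3 .$$

The chosen $L$ is admissible by Lemma 1, and the choices of $N$ and $b$ make each term of (5) at most $\varepsilon/3$. Because $L\mathcal D^2\ge\varepsilon$, we have $W_N=\mathcal O(L\mathcal D^2/\varepsilon)$. The cost bounds now follow from (6) and $bK\le K+324\,\Sigma^2\mathcal D^2/\varepsilon^2$. □

## References

[Abronin et al., 2026a] Abronin V. D., Gasnikov A. V., Dvinskikh D. M. Gradient-free methods for convex stochastic optimization with functional constraints: vector oracles, acceleration, and dual reductions. // Preprint. — 2026.

[Abronin et al., 2026b] Abronin V. D., Gasnikov A. V., Dvinskikh D. M. Gradient-free methods for stochastic convex optimization with stochastic functional constraints. // arXiv:2609.35946. — 2026.

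[Bach, Levy, 2019] Bach F., Levy K. Y. A universal algorithm for variational inequalities adaptive to smoothness and noise. // Proceedings of the 32nd Conference on Learning Theory. — PMLR, 2019. — Vol. 99.

[Bakry et al., 2014] Bakry D., Gentil I., Ledoux M. Analysis and geometry of Markov diffusion operators. — Cham: Springer, 2014.

[Boob et al., 2023] Boob D., Deng Q., Lan G. Stochastic first-order methods for convex and nonconvex functional constrained optimization. // Mathematical Programming. — 2023. — Vol. 197. — P. 215–279.

[Chambolle, Pock, 2011] Chambolle A., Pock T. A first-order primal-dual algorithm for convex problems with applications to imaging. // Journal of Mathematical Imaging and Vision. — 2011. — Vol. 40. — P. 120–145.

[Chen, Teboulle, 1993] Chen G., Teboulle M. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. // SIAM Journal on Optimization. — 1993. — Vol. 3. — P. 538–543.

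[Doikov, Nesterov, 2021] Doikov N., Nesterov Y. Optimization methods for fully composite problems. // arXiv:2103.12632. — 2021.

[Dümbgen et al., 2010] Dümbgen L., van de Geer S., Veraar M., Wellner J. A. Nemirovski's inequalities revisited. // American Mathematical Monthly. — 2010. — Vol. 117. — P. 138–160.

[Flaxman et al., 2005] Flaxman A. D., Kalai A. T., McMahan H. B. Online convex optimization in the bandit setting: gradient descent without a gradient. // Proceedings of the 16th ACM–SIAM Symposium on Discrete Algorithms. — 2005. — P. 385–394.

[Gasnikov et al., 2022] Gasnikov A., Novitskii A., Novitskii V., et al. The power of first-order smooth optimization for black-box non-smooth problems. // Proceedings of the 39th International Conference on Machine Learning. — PMLR, 2022. — Vol. 162. — P. 7241–7265.

[Juditsky, Nemirovski, 2008] Juditsky A., Nemirovski A. Large deviations of vector-valued martingales in 2-smooth normed spaces. // arXiv:0809.0813. — 2008.

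[Juditsky et al., 2011] Juditsky A., Nemirovski A., Tauvel C. Solving variational inequalities with stochastic Mirror–Prox algorithm. // Stochastic Systems. — 2011. — Vol. 1. — P. 17–58.

[Lan, 2012] Lan G. An optimal method for stochastic composite optimization. // Mathematical Programming. — 2012. — Vol. 133. — P. 365–397.

[Lan, 2016] Lan G. Gradient sliding for composite optimization. // Mathematical Programming. — 2016. — Vol. 159. — P. 201–235.

[Nguyen, Balasubramanian, 2023] Nguyen A., Balasubramanian K. Stochastic zeroth-order functional constrained optimization: oracle complexity and applications. // INFORMS Journal on Optimization. — 2023. — Vol. 5. — P. 256–272.

[Shamir, 2017] Shamir O. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. // Journal of Machine Learning Research. — 2017. — Vol. 18, no. 52. — P. 1–11.

[Tseng, 2008] Tseng P. On accelerated proximal gradient methods for convex-concave optimization. // Manuscript, University of Washington. — 2008.

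[Zhang, Lan, 2026] Zhang Z., Lan G. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. // arXiv:2210.05807. — first submitted 2022; version dated August 2026.
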